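\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb E}
\newcommand{\Q}{\mathcal Q}
\newcommand{\eps}{\varepsilon}

\title{A Short Proof and a Correction of the Convergence Bound for Compressed Personalized Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Compressed Personalized Federated Learning (CPFL) trains a shared backbone and private heads while uploading only compressed backbone updates. Cao et al. recently stated a non-convex convergence bound for it. However, that bound is false as printed, even for top-$k$ sparsification of quadratic losses. This paper gives a short, self-contained proof of a corrected bound that keeps the original algorithm and the original gradient measures. The proof combines two elementary lemmas with one descent estimate. For two or more vehicles, it yields the printed inequality with its leading constant $4$ over the whole step-size range when there is no compression, and for small enough steps whenever the compression ratio exceeds $7/16$. The other constants then depend on the step sizes in an explicit way. Four counterexamples show that step-size dependence, the threshold $7/16$, and the second vehicle are all necessary.
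\end{abstract}

\section{Introduction}

Wireless digital twins are learned from measurements that differ from vehicle to vehicle and are costly to upload. Compressed Personalized Federated Learning (CPFL) \cite{cao} responds by splitting the model in two. Each vehicle keeps its own head and sends the edge server a compressed update of a common backbone.

Analyzing this scheme raises three difficulties. First, the local backbones separate between aggregations. Second, with $L$-smooth losses and $E$ local steps, the head step size may be of order $1/L$ rather than $1/(LE)$. The heads can therefore travel far during a round, although the backbone gradient is measured only at its start. Third, the compressor may be biased, and its error is never fed back.

\subsection{Related Work}

Without compression, CPFL is the personalization-layer method of \cite{ariv}, called FedSim in \cite{pillutla}. Pillutla et al. \cite{pillutla} and Chen et al. \cite{chen} prove non-convex rates for this method and its variants, the latter through six supporting lemmas. Both allow partial participation, which we do not treat, and \cite{chen} has sharper noise terms than ours. However, both use head steps of order $1/(LE)$, and neither includes compression. Our descent estimate is the classical one for stochastic gradients \cite{ghadimi}, applied along the average of the local backbones. This virtual sequence, and the idea of bounding the spread around it, are standard \cite{stich}. Hanzely et al. \cite{hanzely} use them for personalized models.

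Meanwhile, biased compression without error feedback is known to be harmful. Top-$k$ can make distributed gradient descent diverge on quadratics \cite{bez}, and our first counterexample follows that idea. Bounds with a slowed rate and a non-vanishing error appear in \cite{ajal} for biased gradients and in \cite{li} for federated learning without heads. The latter assumes that the averaged compression error is also contractive, which we do not need. Unbiased compression avoids the non-vanishing error \cite{haddad}.

\subsection{Motivation and Contributions}

The only argument we know for \cite[Theorem~1]{cao} is the original one, and it is incomplete. It replaces the compressed aggregate by the exact average. Its Lemma~2 also omits a gradient term, and so asserts that noiseless identical vehicles never move their backbones. {\em The printed theorem cannot be proved in full, because it is false. We prove a corrected theorem and show why corrections are needed.} Our contributions are the following:

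\begin{itemize}
\item We observe that bounded heterogeneity already limits how much the heads can change the backbone gradient. This handles large head steps without a coupled recursion for the drifts of backbone and heads.
\item We estimate root-mean-square norms instead of their squares. The spread bound becomes a single linear inequality, and Young's inequality is needed only at the end. No outside convergence result is used.
\item We give four counterexamples to the printed statement. One of them shows that our leading constant is optimal in the small-step limit.
\end{itemize}

Sec.~II states the problem and the corrected bound, Sec.~III evaluates the corrections, and Sec.~IV concludes. Appendices A--C contain the whole convergence proof, and Appendix~D contains the counterexamples.

\section{CPFL Convergence Problem Formulation}

\subsection{CPFL Model Update}

Consider $I$ vehicles with a backbone $w$ and heads $V=(v_1,\dots,v_I)$, and let $F(w,V)=\frac1I\sum_i f_i(w,v_i)$. The initial point $(w^0,V^0)$ is fixed. In round $t$, vehicle $i$ starts at $x_i^{t,0}=(w^t,v_i^t)$ and updates $x_i^{t,e}=(w_i^{t,e},v_i^{t,e})$ by
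\begin{equation}
x_i^{t,e+1}=x_i^{t,e}-\bigl(\eta_w g_{i,w}^{t,e},\ \eta_v g_{i,v}^{t,e}\bigr),\quad 0\le e<E,
\end{equation}
where $g_i^{t,e}$ is a stochastic gradient at $x_i^{t,e}$. The round ends with $v_i^{t+1}=v_i^{t,E}$ and
\begin{equation}
w^{t+1}=w^t+\frac1I\sum_i\Q\bigl(w_i^{t,E}-w^t\bigr).
\end{equation}
Writing $|\cdot|$ for the Euclidean norm, we use the assumptions of \cite{cao}:
\begin{itemize}
\item {\em Assumption 1:} Every $\nabla f_i$ is $L$-Lipschitz.
\item {\em Assumption 2:} Given the past, $g_i^{t,e}-\nabla f_i(x_i^{t,e})$ has mean zero and second moment at most $\sigma^2$.
\item {\em Assumption 3:} $F\ge F^\star$ everywhere.
\item {\em Assumption 4:} For all $(w,V)$,
\[
\frac1I\sum_i|\nabla_w f_i(w,v_i)-\nabla_wF(w,V)|^2\le\gamma^2 .
\]
\item {\em Assumption 5:} Given the past, $\EE|\Q(y)-y|^2\le(1-\omega)|y|^2$ for each input $y$, where $0<\omega\le1$.
\end{itemize}
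In Assumption~4, \cite{cao} abbreviates the arguments to $x$. We read this with each vehicle at its own head, as in the definition of $F$ and in \cite[Assumption~3]{pillutla}. The step sizes are positive and obey
\begin{equation}
\eta_w\le\frac{c}{LE},\qquad \eta_v\le\frac cL,\qquad 0<c<1.
\label{steps}
\end{equation}
Put $q=\sqrt{1-\omega}$, $F^t=\EE F(w^t,V^t)$, and
\begin{equation}
\begin{aligned}
G_t^2&=\EE|\nabla_wF(w^t,V^t)|^2,\\
B_t^2&=\frac1{EI}\sum_{e<E}\sum_i\EE|\nabla_vf_i(x_i^{t,e})|^2 .
\end{aligned}
\end{equation}
In this notation, \cite[Theorem~1]{cao} claims that, for positive constants $C_1,C_2,C_3$,
\begin{equation}
\begin{aligned}
\frac1T\sum_{t<T}(G_t^2&+B_t^2)\le\frac{4(F^0-F^\star)}{ET}\Bigl(\frac1{\eta_w}+\frac1{\eta_v}\Bigr)\\
&+C_1L(\eta_w+\eta_v)\sigma^2+C_2L\eta_wE^2\gamma^2\\
&+C_3L(1-\omega)\eta_wE^2(\sigma^2+\gamma^2).
\end{aligned}
\label{printed}
\end{equation}

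\subsection{Corrected Convergence Bound}

For a random family $y=(y_1,\dots,y_I)$, define
\[
\bar y=\frac1I\sum_iy_i,\qquad \|y\|^2=\frac1I\sum_i\EE|y_i|^2 .
\]
A single vector is regarded as a constant family.

\begin{lemma}
Under Assumptions 1 and 4 with $I\ge2$, any random $w,V,V'$ satisfy
\begin{equation}
\|\nabla_wF(w,V)-\nabla_wF(w,V')\|^2\le7\gamma L\,\|V-V'\| .
\end{equation}
\end{lemma}
\noindent{\em Proof:} See Appendix A.

\begin{lemma}
Under Assumptions 1, 2, 4 and \eqref{steps}, for $0\le e\le E$,
\begin{equation}
\|w^{t,e}-\bar w^{t,e}\|\le D:=\frac{\eta_w(E\gamma+\sqrt E\sigma)}{1-c}.
\end{equation}
\end{lemma}
\noindent{\em Proof:} See Appendix B.

\begin{theorem}
Let $I\ge2$, let Assumptions 1--5 and \eqref{steps} hold, and let $K>0$ satisfy
\begin{equation}
K\bigl(1-(1+4c)q\bigr)>(1+c)^2 .
\label{K}
\end{equation}
There is a constant $C$, depending only on $c,\omega,K$, such that
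\begin{equation}
\frac1T\sum_{t<T}(\eta_wG_t^2+\eta_vB_t^2)\le\frac{K(F^0-F^\star)}{ET}+C\eps^2,
\label{main}
\end{equation}
where $\eps\ge0$ is given by
\[
\eps^2=L(\eta_w^2+\eta_v^2)\sigma^2+L\eta_w^2E^2\gamma^2+q^2\eta_w(\sigma^2+\gamma^2).
\]
\end{theorem}
\noindent{\em Proof:} See Appendix C.

Every $\omega\in(0,1]$ is covered, since any $K>1/(1-q)$ satisfies \eqref{K} for small $c$. The value $K=4$ is admissible for all $c<1$ if $q=0$, and for small $c$ if $q<3/4$. Dividing \eqref{main} by $\eta_{\min}=\min(\eta_w,\eta_v)$ therefore gives the printed form.

\begin{corollary}
Let $I\ge2$, and let Assumptions 1--5 and \eqref{steps} hold. Suppose that $\omega=1$ and $c\in(0,1)$ is arbitrary, or that $\omega>7/16$ and $c$ is small enough in terms of $\omega$. Then \eqref{printed} holds with
\[
C_1=\frac{C\max(\eta_w,\eta_v)}{\eta_{\min}},\quad
C_2=\frac{C\eta_w}{\eta_{\min}},\quad
C_3=\frac{C}{L\eta_{\min}E^2},
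\]
where $C$ depends only on $c$ and $\omega$.
\end{corollary}

For example, if $\eta_w=\eta_v=c/(LE)$, all three constants are bounded in terms of $c$ and $\omega$.

\begin{remark}
If $\Q$ is also conditionally unbiased and $c\le1/2$, then \eqref{K} is not needed. In that case \eqref{main} holds for every $\omega$ with $K=4$ and without the last term of $\eps^2$, so \eqref{printed} holds without its last term. This is verified at the end of Appendix~C.
\end{remark}

\section{Evaluation of the Corrections}

This section examines the four ways in which Corollary~1 qualifies the printed claim. Parts (a) and (c) below concern the constants $C_j$. Parts (b) and (d) have $\sigma=\gamma=0$, so they apply however the $C_j$ are chosen.

\begin{proposition}
Fix any $c\in(0,1)$. Under Assumptions 1--5 and \eqref{steps}, the bound \eqref{printed} fails in general in each of the following cases:
\begin{itemize}
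\item[(a)] $\Q$ keeps the $k$ entries of largest magnitude out of $d>k$, and $C_2,C_3$ do not depend on the step sizes.
\item[(b)] $\omega\le7/16$. More generally, $\omega$ is arbitrary and $4$ is replaced by any $K\le1/(1-q)$.
\item[(c)] There is no compression, and $C_1,C_2$ depend only on $c,L,\sigma,\gamma,E,I$.
\item[(d)] There is no compression and $I=1$.
\end{itemize}
\end{proposition}
\noindent{\em Proof:} See Appendix D.

Part (a) includes the top-$37\%$ rule used in \cite{cao}. In that example the backbone stays at a non-stationary point forever, for every admissible step size.

\section{Conclusion}

We gave a short proof of a corrected CPFL convergence bound. It recovers the printed inequality, with step-dependent constants, for exactly those compression ratios at which some choice of $c$ can make it valid. We have not determined the largest admissible $c$ for $7/16<\omega<1$, nor optimized the noise terms.

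\appendix

\subsection{Proof of Lemma 1}
\begin{proof}
Change $V$ into $V'$ in two batches, each of which leaves a set $U$ of at least $I/3$ heads untouched. This is possible because $I\ge2$. By Assumption~4 and Jensen's inequality, the mean of $\nabla_wf_i$ over $U$ is within $\sqrt3\gamma$ of $\nabla_wF$, both before and after the batch. That mean does not change, so the two batches move $\nabla_wF$ by at most $4\sqrt3\gamma\le7\gamma$. By Assumption~1, the total move is also at most $L(\frac1I\sum_i|v_i-v_i'|^2)^{1/2}$. Multiply the two bounds, take expectations, and apply Jensen's inequality.
\end{proof}

\subsection{Proof of Lemma 2}

Here and in Appendix~C we fix a round and drop $t$, so superscripts on iterates count local steps. Let $(a_i^e,b_i^e)=\nabla f_i(x_i^e)$. All norms below are finite by Assumptions 1, 2 and 5. We use two basic facts. The maps $y\mapsto\bar y$ and $y\mapsto y-\bar y$ are orthogonal projections, so they do not increase $\|\cdot\|$. Noise terms from different steps are orthogonal, so a sum of at most $E$ of them has norm at most $\sqrt E\sigma$.

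\begin{proof}
Let $d=\max_{e\le E}\|w^e-\bar w^e\|$. Comparing $a_i^e$ with $\nabla_wf_i(\bar w^e,v_i^e)$ gives $\|a^e-\bar a^e\|\le\gamma+Ld$. The local backbones agree at $e=0$, so summing their centered updates gives
\[
d\le\eta_wE(\gamma+Ld)+\eta_w\sqrt E\sigma\le cd+(1-c)D .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem 1}
\begin{proof}
Dividing $f_i,g_i,\sigma,\gamma$ by $L$ and multiplying the step sizes by $L$ preserves the iterates and divides both sides of \eqref{main} by $L$. We may thus take $L=1$. Write $\eta=\eta_w$, $\theta=\eta_v$, $s=1-\eta/2$, $B=B_t$, $z^e=(\bar w^e,V^e)$, and
\[
A^2=\frac1E\sum_{e<E}\|\bar a^e\|^2,\qquad S^2=\eta A^2+\theta B^2 .
\]
By Cauchy--Schwarz, $\sum_e\|\bar a^e\|\le EA$ and $\sum_e\|b^e\|\le EB$. We collect the errors in
\[
R=\sqrt{7\gamma\theta E(B+\sigma)},\qquad X=2D+R+\frac{2qD}{\eta E}.
\]
Let $Y^2=\eps(S+\eps)$, and let $O(\cdot)$ hide factors depending only on $c,\omega,K$. Since $\eta E\le1$ and $\theta\le1$,
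\begin{align*}
(\eta+\theta)D^2&=O\bigl(\eta^2E^2\gamma^2+(\eta+\theta)\eta\sigma^2\bigr)=O(\eps^2),\\
\eta R^2&=7(\eta E\gamma)(\theta B+\theta\sigma)\le7Y^2,\\
\eta\Bigl(\frac{qD}{\eta E}\Bigr)^2&=O\bigl(q^2\eta(\gamma^2+\sigma^2)\bigr)=O(\eps^2).
\end{align*}
Hence $\sqrt\eta X$ and $\sqrt\theta D$ are $O(Y)$. Consequently $\eta AX$, $\eta X^2$, $\theta BD$ and $\eps^2$ are all $O(Z)$, where $Z=SY+Y^2$.

{\em 1) Descent.} By Lemma~2, $\nabla_wF(z^e)$ is within $D$ of $\bar a^e$ in norm, and $(\nabla_vf_i(\bar w^e,v_i^e))_i$ is within $D$ of $b^e$. Smoothness and Assumption~2 then give
\begin{align*}
\EE[F(z^e)&-F(z^{e+1})]\\
\ge{}&\eta\|\bar a^e\|(\|\bar a^e\|-D)-\tfrac12\eta^2(\|\bar a^e\|^2+\sigma^2)\\
&+\theta\|b^e\|(\|b^e\|-D)-\tfrac12\theta^2(\|b^e\|^2+\sigma^2).
\end{align*}
Averaging over $e<E$ yields
\begin{equation}
\frac{F^t-\EE F(z^E)}E\ge s\eta A^2+\Bigl(1-\frac c2\Bigr)\theta B^2-O(Z).
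\label{descent}
\end{equation}

{\em 2) Gradients at the ends of the round.} For $k\in\{0,E\}$ and $e<E$, we have $\|V^k-V^e\|\le\theta E(B+\sigma)$. Pass from $z^e$ to $z^k$ by changing first the backbone and then the heads. Smoothness and Lemma~1 give
\begin{align*}
\|\nabla_wF(z^k)\|&\le\|\bar a^e\|+D+\|\bar w^k-\bar w^e\|+R\\
&\le\|\bar a^e\|+\eta\sum_{j}\|\bar a^j\|+X,
\end{align*}
where $\min(k,e)\le j<\max(k,e)$ and we used $\eta\sqrt E\sigma\le D$. Average over $e$. Each $j$ occurs at most $E$ times, and at most $E-1$ times if $k=0$. Since $1+\eta(E-1)\le1+c-\eta\le(1+c)s$,
\begin{equation}
\begin{aligned}
\|\nabla_wF(z^E)\|&\le(1+c)A+X,\\
G_t&\le(1+c)sA+X .
\end{aligned}
\label{ends}
\end{equation}

{\em 3) Compression.} The new backbone is $\bar w^E+r$, where Assumption~5 and Lemma~2 give
\[
\|r\|\le q\|w^E-w^0\|\le q(\eta EA+2D)\le\eta E(qA+X).
\]
By smoothness, \eqref{ends}, $\eta E\le c$ and $q^2\le q$,
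\begin{equation}
\begin{aligned}
\frac{F^{t+1}-\EE F(z^E)}E&\le\frac{\|\nabla_wF(z^E)\|\|r\|+\frac12\|r\|^2}E\\
&\le q\Bigl(1+\frac{3c}2\Bigr)\eta A^2+O(Z).
\end{aligned}
\label{compress}
\end{equation}

{\em 4) Summation.} Since $1-c/2\le s\le1$, we have $1+3c/2\le(1+4c)s$ and $s^2\le s$. Thus \eqref{descent}--\eqref{compress} give
\begin{align*}
&\frac KE(F^t-F^{t+1})-\eta G_t^2-\theta B^2\\
&\quad\ge s\bigl[K(1-(1+4c)q)-(1+c)^2\bigr]\eta A^2\\
&\qquad+\bigl[K(1-c/2)-1\bigr]\theta B^2-O(Z).
\end{align*}
The first bracket is positive by \eqref{K}. So is the second, because $K>1+c$ and $(1+c)(1-c/2)\ge1$. As $s\ge1/2$, the right side is at least
\[
\alpha S^2-O\bigl(S^{3/2}\eps^{1/2}+S\eps+\eps^2\bigr)
\]
for some $\alpha=\alpha(c,\omega,K)>0$. By Young's inequality, this is at least $-C\eps^2$. Averaging over $t<T$ and using $F^T\ge F^\star$ proves \eqref{main}.
\end{proof}

For Remark~1, take $c=1/2$ and $K=4$, and delete the last terms of $\eps^2$ and $X$. Now $r$ has conditional mean zero, so the linear term in \eqref{compress} vanishes. What remains is at most $(\eta EA+2D)^2/(2E)\le\eta A^2/4+O(Z)$, since $D^2/E=O(\eps^2)$. The coefficient of $\eta A^2$ in Step~4 becomes $4(s-\frac14)-\frac94s\ge\frac5{16}$, and the proof ends as before.

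\subsection{Proof of Proposition 1}
\begin{proof}
(a) Let $u\in\{0,1\}^d$ indicate the first $k$ coordinates. Take $I=2$, exact gradients, $w^0=\mathbf 1-u$, and
\[
f_{1}=\tfrac12|w|^2+2\langle u,w\rangle,\qquad f_{2}=\tfrac12|w|^2-2\langle u,w\rangle .
\]
Then $L=1$, $\gamma^2=4k$ and $\omega=k/d$. The two local updates are $-h(w^0\pm2u)$ with $h=1-(1-\eta_w)^E>0$. Top-$k$ turns them into $\mp2hu$, which cancel. They still cancel after any odd quantizer. Hence $G_t^2=d-k$ for all $t$. The right side of \eqref{printed} tends to zero as $T\to\infty$ and then $\eta_w\to0$.

(b) Take $f_1=f_2=w^2/2$ on $\mathbb R$, exact gradients, $w^0=1$, $\Q(y)=(1-q)y$, $\eta_w=c/E$ and $\eta_v=c$. Each round multiplies $w$ by $1-h$, where $h=(1-q)(1-(1-c/E)^E)$. Thus $\sum_{t\ge0}G_t^2\ge1/(2h)$. If \eqref{printed} holds for all $T$ with leading constant $K$, then $1/h\le K(1+1/E)/c$. Letting $E\to\infty$ gives
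\[
K\ge\frac{c}{(1-q)(1-\exp(-c))}>\frac1{1-q}.
\]
The last quantity is at least $4$ when $\omega\le7/16$.

(c) Take $I=2$, $E=1$ and $f_i=w^2/2+\sin w\cos v_i$, so that $L=2$ and $\gamma=1$. Start at the origin. For a large integer $m$, put $\eta_w=1/(100m)$ and $\eta_v=\pi/\sqrt m$. Add to each head gradient independent noise equal to $\pm\sqrt m$ with probability $1/(2m)$ each, and zero otherwise. Then $\sigma=1$. The heads remain in $\pi\mathbb Z$, and each jumps by $\pm\pi$ with probability $1/m$ per round.

The backbone gradient is $p_t=w^t+\zeta_t\cos w^t$, where $\zeta_t=(\cos v_1^t+\cos v_2^t)/2$. By induction, $|w^t|\le1$ and $|p_t|\le2$, so $|w^{t+m}-w^t|\le0.02$. Exactly one jump occurs in $m$ given rounds with probability $2(1-1/m)^{2m-1}$, which exceeds $1/4$ for large $m$. On that event $|\zeta_{t+m}-\zeta_t|=1$, and
\[
|p_{t+m}-p_t|\ge\cos1-0.04>\tfrac12 .
\]
Therefore $G_t^2+G_{t+m}^2\ge1/32$ for all $t$. As $T\to\infty$, the left side of \eqref{printed} has lower limit at least $1/64$, whereas the right side tends to $O(m^{-1/2})$.

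(d) Fix $T>12/c$ and let $E\to\infty$. Implied constants here may depend on $c$ and $T$. Put $\eta_v=c/3$, $\eta_w=\eta_v/E$, $g=E^{-2/3}$ and $v_n=n\eta_vg$. Let $h$ have period $v_E=\eta_vE^{1/3}>2\pi$, equal $(1+\cos v)/2$ on $[-\pi,\pi]$, and vanish on the rest of the period. Define
\[
w_0=0,\qquad w_{n+1}=w_n-\eta_wh(v_n)\cos w_n .
\]
Let $\phi(0)=0$, and let $\phi'$ linearly interpolate the values
\[
\phi'(v_n)=-g-h'(v_n)\sin w_n,\qquad0\le n\le TE .
\]
Both end values equal $-g$. Extend $\phi'$ linearly to zero over a unit interval on each side, and by zero beyond. Consecutive values differ by at most $(\eta_vg+\eta_w)/2\le\eta_vg$, so $\phi'$ is $1$-Lipschitz. Hence $f_1=h(v)\sin w+\phi(v)$ is $3$-smooth. By construction, the algorithm with exact gradients follows $(w_n,v_n)$ from the origin, and $\sigma=\gamma=0$.

Only $O(1/g)$ of the nodes $v_0,\dots,v_{TE}$ lie in the support of $h$. Thus $\max_{n\le TE}|w_n|=O(\eta_w/g)=o(1)$, and
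\[
\int|\phi'|=O\Bigl(Eg^2+\max_{n\le TE}|w_n|+g\Bigr)=o(1).
\]
We may therefore take $F^0-F^\star=1+o(1)$, and the right side of \eqref{printed} tends to $12/(cT)<1$. However, $G_t^2=\cos^2w_{tE}\to1$ for every $t<T$.
\end{proof}

\end{document}
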